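# A DICHOTOMY FOR CONTAMINATION BOUNDS UNDER INDIVIDUAL PROBABILISTIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT:

We study linear programs with individual probabilistic constraints and random right-hand sides when the distribution $P$ is contaminated by a distribution $Q$. Branda and Dupačová conjectured that for unimodal marginals and small risk levels the quantiles are convex in the contamination weight, which would give global contamination bounds. We show that convexity at all small levels fails for every pair of distributions whose upper tails are different and lighter than Cauchy, and that this threshold is sharp.

For any fixed risk levels and any fixed $P,Q$ with smooth positive marginal densities we then prove a dichotomy. If an explicit condition on the quantiles holds, the worst contaminated value of every program is attained at $P$ or $Q$. If it fails, finding this value within $\delta$ takes order $\delta^{-1/2}$ calls of an LP solver in the worst case over normalized programs. If, moreover, the quantile functions are efficiently computable, it is NP-hard to decide whether contamination changes the optimal value at all. A second condition gives a similar dichotomy for the best value. For normal marginals with unchanged means and risk levels at most $0.078$, the hard cases occur exactly when one variance rises and another falls.

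Key words: Individual probabilistic constraints, contamination bounds, quantiles of mixtures, computational complexity

MSC 2020: 90C15, 90C31, 90C60

## 1 Output analysis by contamination

To stress test a stochastic program solved under a distribution $P$, one selects an alternative $Q$ and follows the optimal value along the mixtures

$$P_\lambda=(1-\lambda)P+\lambda Q,\qquad \lambda\in[0,1].$$

With an expectation objective and a fixed feasible set this value is concave in $\lambda$, so a chord and a tangent enclose it on the whole interval [5, 6]. Probabilistic constraints move the feasible set, and this argument is lost. Branda and Dupačová [3, Example 1] singled out one class of probabilistic programs for which global bounds might survive. We determine when they do.

### 1.1 Individual probabilistic constraints

Throughout, the distributions $P,Q$ on $\mathbb R^m$ and the risk levels $\varepsilon_1,\dots,\varepsilon_m\in(0,1)$ are fixed. We call them the *data*. The problem is

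$$\varphi(\lambda)=\min\{c^\top x:\ x\in\mathcal X,\ P_\lambda(\omega_k\le T_kx)\ge1-\varepsilon_k,\ k=1,\dots,m\},$$

where $\mathcal X$ is a convex polyhedron of arbitrary dimension. Let $u_k(\lambda)$ be the $(1-\varepsilon_k)$-quantile of the $k$-th marginal of $P_\lambda$. Then

$$\varphi(\lambda)=V(u(\lambda)),\qquad V(u):=\min\{c^\top x:\ x\in\mathcal X,\ Tx\ge u\}. \tag{1}$$

A *program* is a triple $(c,T,\mathcal X)$ for which $V$ is finite on $\mathbb R^m$. Its function $V$ is convex, piecewise linear and nondecreasing. Conversely, every such function comes from a program: minimize $\theta$ subject to $\theta\ge V(x)$, $x\ge u$.

The subgradients $z\ge0$ of $V$ are the optimal multipliers of $Tx\ge u$. A program is *normalized* if they all satisfy $\sum_kz_k\le1$, which can be arranged by scaling $c$. A *solve* returns $V(u)$ and the optimal multipliers at a freely chosen $u\in\mathbb R^m$.

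The basic outputs of the stress test are the worst and the best contaminated values,

$$\overline\varphi=\sup_{0\le\lambda\le1}\varphi(\lambda),\qquad \underline\varphi=\inf_{0\le\lambda\le1}\varphi(\lambda).$$

### 1.2 Known and new results

If all $u_k$ are convex, then so is $\varphi$, and global bounds follow. The preprint [3] asserts convexity at small risk levels for normal marginals that differ only in their variances, and conjectures it for unimodal marginals. For general probabilistic programs it proposes to use the bounds of an expected-penalty substitute. Later work on distribution-dependent constraints [7, 8] concentrates on local bounds.

Section 2 disproves the assertion and the conjecture. Convexity is only a sufficient condition, however. Sections 3 and 4 give two conditions on the data, (U) and (L), which are necessary as well. Table 1 summarizes the outcome.

Table 1: Cost of accuracy $\delta$ for normalized programs. Smoothness (S) is assumed, and computability (E) for NP-hardness; see Section 3.

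| Output | Condition | If it holds | If it fails |
|---|---|---|---|
| $\overline\varphi$ | (U) | 2 solves | $\Theta(\delta^{-1/2})$ solves; NP-hard |
| $\underline\varphi$ | (L) | $O(\log(1/\delta))$ solves | $\Theta(\delta^{-1/2})$ solves; NP-hard |

The closest hardness results concern quadratic programs with one negative eigenvalue [12], linear multiplicative programs [10], and linear programs whose matrix depends linearly on one parameter [2]. There the nonlinearity is a specific algebraic one. In (1) only the right-hand side moves, along a curve which the data prescribe and which is in general transcendental. Our classification covers every such curve under the stated assumptions.

## 2 Contaminated quantiles

In this section $P,Q$ are distributions on $\mathbb R$. Put

$$S_\lambda(t)=P_\lambda(\omega>t),\qquad q_\lambda(\varepsilon)=\inf\{t:S_\lambda(t)\le\varepsilon\}.$$

CVaR is an average of quantiles and is concave in the distribution [9, 14], which leaves little room for the quantiles to be convex. The next proof makes this quantitative without assuming any moments. Related comparisons of mixtures with averaged quantiles, and with averages of independent risks, appear in [4] and [16].

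**Theorem 1** *Let $P,Q$ be arbitrary distributions on $\mathbb R$. Assume that for one $\lambda\in(0,1)$ and some $\varepsilon_0\in(0,1)$,*

$$q_\lambda(\varepsilon)\le(1-\lambda)q_0(\varepsilon)+\lambda q_1(\varepsilon)\qquad\text{for all }\varepsilon\in(0,\varepsilon_0). \tag{2}$$

*THEN either $q_0=q_1$ on $(0,\varepsilon_0)$, or*

$$\liminf_{\varepsilon\to0_+}\ \varepsilon\,|q_1(\varepsilon)-q_0(\varepsilon)|>0. \tag{3}$$

*If the tails are lighter than Cauchy, in the sense that $tS_0(t)\to0$ and $tS_1(t)\to0$ as $t\to\infty$, only the first alternative is possible. This covers all distributions with finite means.*

Proof:
For $\nu\in\{0,\lambda,1\}$ define

$$L_\nu(t,\varepsilon)=\varepsilon t-\int_0^tS_\nu(y)\,dy,\qquad C_\nu(\varepsilon)=\min_tL_\nu(t,\varepsilon).$$

The minimum is attained at $q_\nu(\varepsilon)$. Hence $C_\nu$ is concave with supergradient $q_\nu$, and its increments are integrals of $q_\nu$. By (2), the function

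$$D=C_\lambda-(1-\lambda)C_0-\lambda C_1$$

is nonincreasing on $(0,\varepsilon_0)$. Since $L_\lambda=(1-\lambda)L_0+\lambda L_1$, we have, omitting the argument $\varepsilon$,

$$D=(1-\lambda)\,[L_0(q_\lambda)-L_0(q_0)]+\lambda\,[L_1(q_\lambda)-L_1(q_1)]. \tag{4}$$

Both brackets are nonnegative.

The quantile $q_\lambda$ lies between $q_0$ and $q_1$. Suppose $q_0\le q_1$. On $[q_\lambda,\infty)$ we have $\lambda S_1\le S_\lambda\le\varepsilon$, so

$$D=(1-\lambda)\int_{q_0}^{q_\lambda}(\varepsilon-S_0)+\lambda\int_{q_\lambda}^{q_1}(S_1-\varepsilon)\le\varepsilon(q_1-q_0).$$

The case $q_1\le q_0$ is symmetric. Thus, if $D(\varepsilon')>0$ for some $\varepsilon'<\varepsilon_0$, then $\varepsilon|q_1(\varepsilon)-q_0(\varepsilon)|\ge D(\varepsilon')$ for all $\varepsilon\le\varepsilon'$, which gives (3).

Otherwise $D=0$ on $(0,\varepsilon_0)$, and by (4) the point $q_\lambda$ minimizes both $L_0$ and $L_1$. The minimizer of $L_\nu$ is unique unless $S_\nu=\varepsilon$ on an interval, which happens for at most countably many $\varepsilon$. So $q_0=q_1$ outside a countable set. Both functions are right-continuous in $\varepsilon$, hence they agree on all of $(0,\varepsilon_0)$.

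Finally, let $tS_\nu(t)\to0$. For every $a>0$ and all small $\varepsilon$ we have $S_\nu(a/\varepsilon)\le\varepsilon$, i.e. $q_\nu(\varepsilon)\le a/\varepsilon$. As $q_\nu$ is bounded below near $0$, it follows that $\varepsilon q_\nu(\varepsilon)\to0$. This excludes (3). ∎

Now let $P,Q$ have distribution functions $F,G$ with positive $C^2$ densities. Write $h=F-G$, let $p_\lambda$ be the density of $P_\lambda$, and put $u(\lambda)=q_\lambda(\varepsilon)$. Then $F(u)-\lambda h(u)=1-\varepsilon$, so $u$ is of class $C^3$. If $h(u(\lambda))=0$ for one $\lambda$, then $u$ is constant. Otherwise, implicit differentiation gives

$$u'=\frac{h(u)}{p_\lambda(u)}\ne0,\qquad u''=(u')^2\left(\frac{2h'(u)}{h(u)}-\frac{p_\lambda'(u)}{p_\lambda(u)}\right). \tag{5}$$

EXAMPLE 1. *The threshold in Theorem 1 is sharp.*

Let $P,Q$ be centered Cauchy distributions with scales $1$ and $2$. As $u\to\infty$,

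$$\pi h(u)=\arctan\frac2u-\arctan\frac1u,\qquad \frac{2h'(u)}{h(u)}=-\frac2u+\frac{28}{3u^3}+O(u^{-5}).$$

For all $\lambda$ and $u>0$ we also have $-p_\lambda'(u)/p_\lambda(u)\ge2u/(u^2+4)\ge2/u-8/u^3$. Since $28/3>8$, formula (5) shows that $u(\lambda)$ is strictly convex for all small $\varepsilon$. Here $q_1-q_0=\cot\pi\varepsilon\sim1/(\pi\varepsilon)$, so the rate in (3) cannot be improved.

EXAMPLE 2. *Normal distributions.*

Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$, $\varepsilon<1/2$ and $\zeta=\Phi^{-1}(1-\varepsilon)>0$. We examine the inequality

$$u(\tfrac12)>\tfrac12\big(u(0)+u(1)\big), \tag{6}$$

which contradicts convexity.

*(i) For equal variances and different means, (6) holds at every $\varepsilon<1/2$.* After an affine change of scale the distributions are $N(\pm d,1)$ with $d>0$. Then (6) reads $\bar\Phi(\zeta+d)+\bar\Phi(\zeta-d)>2\bar\Phi(\zeta)$. There is equality at $d=0$, and the left side has derivative $\Phi'(\zeta-d)-\Phi'(\zeta+d)>0$.

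*(ii) For equal means and different variances, (6) holds at every*

$$\varepsilon\le\varepsilon^*:=\bar\Phi(\sqrt2)\approx0.0786.$$

We may take mean zero and standard deviations $1\pm d$ with $0<d<1$. Then (6) reads

$$\bar\Phi\Big(\frac\zeta{1+d}\Big)+\bar\Phi\Big(\frac\zeta{1-d}\Big)>2\bar\Phi(\zeta).$$

Again there is equality at $d=0$. The derivative of the left side is

$$\frac{\zeta}{(1+d)^2}\Phi'\Big(\frac\zeta{1+d}\Big)-\frac{\zeta}{(1-d)^2}\Phi'\Big(\frac\zeta{1-d}\Big).$$

The logarithm of the ratio of these two terms equals $2\zeta^2d/(1-d^2)^2-4\operatorname{artanh}d$. It is positive, because $\zeta^2\ge2$ and $\operatorname{artanh}d<d/(1-d^2)$.

For instance, $P=N(0,1)$, $Q=N(0,4)$ and $\varepsilon=0.01$ give $u(\frac12)\approx4.11$, while the chord gives $3.49$. A decision based on the chord has about twice the permitted violation probability.

*(iii) Curvature.* Take mean zero and standard deviations $\sigma<\tau$. Then $h(u)=\int_{1/\tau}^{1/\sigma}u\,\Phi'(vu)\,dv$, so $1-uh'/h$ lies strictly between $u^2/\tau^2$ and $u^2/\sigma^2$. The quantity $-up_\lambda'/p_\lambda$ lies in the corresponding closed interval. Since $\sigma\zeta\le u(\lambda)\le\tau\zeta$, formula (5) yields, on all of $[0,1]$,

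$$u''>0\ \text{ if }\ \zeta^2\Big(\frac{2\tau^2}{\sigma^2}-1\Big)\le2,\qquad u''<0\ \text{ if }\ \zeta^2\Big(\frac{2\sigma^2}{\tau^2}-1\Big)\ge2. \tag{7}$$

In particular, for $\varepsilon^*<\varepsilon<1/2$ and close variances the quantile is convex. So the constant $\varepsilon^*$ is sharp, and convexity in this model requires *large* risk levels.

## 3 Contamination bounds without convexity

We return to (1). From now on we assume

**(S)** The marginals of $P$ and $Q$ have positive $C^2$ densities on $\mathbb R$.

For statements about running time only, we also need

**(E)** At rational $\lambda$, the numbers $u_k(\lambda),u_k'(\lambda),u_k''(\lambda)$ can be computed within $2^{-b}$ in time polynomial in $b$ and in the length of $\lambda$.

Normal marginals with rational parameters and rational risk levels satisfy (E): evaluate $\Phi$ by its power series, find $u_k$ by bisection and apply (5). Running times refer to programs with rational coefficients and to $\delta$ written in binary. All constants may depend on the data.

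By (5), each $u_k$ is constant, strictly increasing or strictly decreasing. Let $I_+$ and $I_-$ index the increasing and the decreasing ones. For these indices,

$$\rho_k(\lambda)=\frac{u_k(\lambda)-u_k(0)}{u_k(1)-u_k(0)}$$

is the fraction of its total change that the $k$-th quantile has completed. Our two conditions are:

**(U)** $\rho_k\le\rho_l$ on $[0,1]$ for all $k\in I_+$, $l\in I_-$.

**(L)** $\rho_k'/\rho_l'$ is nondecreasing on $[0,1]$ for all $k\in I_+$, $l\in I_-$.

Condition (U) says that no rising quantile ever gets ahead of a falling one. Both conditions hold if $I_+$ or $I_-$ is empty, and also if all $u_k$ are convex. Put $\rho_+=\max_{k\in I_+}\rho_k$ and $\rho_-=\min_{l\in I_-}\rho_l$, with the values $0$ and $1$, respectively, for empty index sets.

**Theorem 2** *Assume (S). THEN:*

*(a) If $\rho_+(\lambda)\le\rho_-(\lambda)$, every program satisfies*

$$\varphi(\lambda)\le\min_{\rho_+(\lambda)\le\mu\le\rho_-(\lambda)}\big[(1-\mu)\varphi(0)+\mu\varphi(1)\big], \tag{8}$$

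*and no smaller bound in terms of $\varphi(0),\varphi(1)$ is valid for all programs. If $\rho_+(\lambda)>\rho_-(\lambda)$, no finite bound in these terms exists. Under (U), $\overline\varphi=\max\{\varphi(0),\varphi(1)\}$.*

*(b) Under (L) there is an increasing diffeomorphism $\mu$ of $[0,1]$, depending only on the data, such that $\varphi\circ\mu^{-1}$ is convex for every program. Hence*

$$\varphi(0)+\frac{\varphi'(0^+)}{\mu'(0)}\,\mu(\lambda)\le\varphi(\lambda)\le(1-\mu(\lambda))\varphi(0)+\mu(\lambda)\varphi(1). \tag{9}$$

*For normalized programs, $\underline\varphi$ can be found within $\delta$ by $O(\log(1/\delta))$ solves, and in polynomial time under (E).*

*(c) Let $K=\max_{k,\lambda}|u_k''(\lambda)|$. Whether or not (U) and (L) hold, $\varphi(\lambda)+K\lambda^2/2$ is convex for every normalized program. Moreover, $O(\delta^{-1/2})$ solves give lower and upper bounds for $\varphi$ which differ by at most $\delta$ on all of $[0,1]$.*

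Proof:
(a) For $\rho_+(\lambda)\le\mu\le\rho_-(\lambda)$ we have $u(\lambda)\le(1-\mu)u(0)+\mu u(1)$ componentwise. Monotonicity and convexity of $V$ give (8), and with it the formula for $\overline\varphi$.

Affine functions $V$ realize $\varphi=a+b\rho_k$ for $k\in I_+$ and $\varphi=a-b\rho_l$ for $l\in I_-$, with any $a$ and any $b\ge0$. The indices attaining $\rho_+(\lambda)$ and $\rho_-(\lambda)$ give equality in (8).

If $\rho_k(\lambda)>\rho_l(\lambda)$ for some $k\in I_+$, $l\in I_-$, we can add any positive multiple of $\rho_k-\rho_l$ to $\varphi$ by adding a nondecreasing affine function to $V$. This leaves $\varphi(0)$ and $\varphi(1)$ unchanged and makes $\varphi(\lambda)$ arbitrarily large.

(b) As in Pratt's comparison of utility functions [13], consider $A_k=u_k''/u_k'$. Condition (L) means that $A_l\le A_k$ for all $k\in I_+$, $l\in I_-$. So there is a continuous function $A$ with $A\le A_k$ on $I_+$ and $A\ge A_l$ on $I_-$. Define $\mu$ by $\mu''/\mu'=A$, $\mu(0)=0$, $\mu(1)=1$. For every $j\in I_+\cup I_-$,

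$$(u_j'/\mu')'=(u_j'/\mu')(A_j-A)\ge0.$$

Thus all $u_j\circ\mu^{-1}$ are convex, and so is $\varphi\circ\mu^{-1}$. This proves (9).

To find $\underline\varphi$, evaluate $\varphi$ with error at most $\eta$ at the two trisection points of the current interval. Discard the outer third next to the larger computed value. By convexity in $\mu$, this raises the minimum over the interval by at most $2\eta\max\mu'/\min\mu'$.

For a normalized program, $\varphi$ has Lipschitz constant at most $\max_{k,\lambda}|u_k'|$. Hence $O(\log(1/\delta))$ steps suffice, with $\eta$ a small multiple of $\delta/\log(1/\delta)$. Rounding each $u_k$ within $\eta$ changes $V$ by at most $\eta$, so under (E) every step takes polynomial time.

(c) The function $\varphi$ is a maximum of functions $z^\top u(\lambda)+\mathrm{const}$ with $z\ge0$, $\sum_kz_k\le1$. Each of them becomes convex when $K\lambda^2/2$ is added. A solve at $u(\lambda)$ gives the value of the convex function $\varphi(\lambda)+K\lambda^2/2$ and its subgradient $z^\top u'(\lambda)+K\lambda$. These subgradients lie in a fixed interval, of length $\Lambda$ say.

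We apply the sandwich algorithm, cf. [15]. On an interval of length $\ell$ over which the subgradient increases by $s$, the chord and the left tangent differ by at most $\ell s$. Starting from $[0,1]$, halve every interval with $\ell s>\delta$. At most $\min\{2^j,\Lambda2^{-j}/\delta\}$ intervals of length $2^{-j}$ are halved, and the sum over $j$ is $O(\delta^{-1/2})$. ∎

Comparing (9) with part (a) shows that (L) implies (U).

## 4 Limits of contamination bounds

When (U) or (L) fails, one might hope to recover good bounds from derivatives, from a few additional solves, or from the coefficients of the program. The main result rules this out for every choice of such data.

**Theorem 3** *Assume (S). THEN:*

*(a) Let (U) fail. Every deterministic method which uses only solves and finds $\overline\varphi$ within $\delta$ for all normalized programs needs $\Omega(\delta^{-1/2})$ solves on some of them. Under (E) it is NP-hard to find $\overline\varphi$ within $\delta$, and also to decide whether $\varphi$ is nonconstant. Both remain NP-hard for normalized programs with $\varphi(0)=\varphi(1)=0$.*

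*(b) Let (L) fail. The same lower bound on the number of solves holds for $\underline\varphi$. Under (E) it is NP-hard to find $\underline\varphi$ within $\delta$ for normalized programs.*

*(c) Let $(\rho_k'/\rho_l')'<0$ on a closed interval $J\subseteq[0,1]$ for some $k\in I_+$, $l\in I_-$. Such an interval exists whenever (L) fails. Every continuous function on $J$ is a uniform limit of optimal value functions $\varphi$ of programs, not necessarily normalized.*

Proof:

*Step 1. Reduction to two constraints.* Take $k\in I_+$, $l\in I_-$ which violate the condition in question. On $Y=[u_k(0),u_k(1)]$ define $\kappa$ by

$$\kappa(u_k(\lambda))=-u_l(\lambda).$$

This is a $C^3$ function with $\kappa'>0$. The inequality $\rho_k(\lambda)>\rho_l(\lambda)$ says that at $u_k(\lambda)$ the graph of $\kappa$ lies strictly below its chord over $Y$. Since $\kappa'(u_k(\lambda))$ is a positive constant multiple of $\rho_l'/\rho_k'$, the inequality $(\rho_k'/\rho_l')'<0$ says that $\kappa''>0$.

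For a convex, nondecreasing, piecewise linear $\psi:\mathbb R\to\mathbb R$, the program with $V(u)=\psi(u_k)+u_l$ has

$$\varphi(\lambda)=\psi(y)-\kappa(y),\qquad y=u_k(\lambda). \tag{10}$$

*Step 2. Programs defined by polygons.* In each of the cases (a) and (b) we shall choose a compact interval $\Xi$, an interior point $\xi^*$, and a function $g\in C^3(\Xi)$ with $g''\ge2\beta>0$. For a nonempty convex polygon $W\subset\Xi\times\mathbb R$, possibly degenerate, put

$$\gamma(W)=\min\{w-g(\xi):(\xi,w)\in W\}.$$

We shall define $\psi_W$ so that (10) with $\psi=\psi_W$ satisfies

$$\overline\varphi=-\gamma(W)\ \text{ in case (a)},\qquad \underline\varphi=\gamma(W)\ \text{ in case (b)}. \tag{11}$$

*Case (a).* Let $g(\xi)=\max_{y\in Y}(\xi y-\kappa(y))$. The chord of $\kappa$ has a positive slope, and $\kappa$ is somewhere below the chord. So for all $\xi$ near this slope the maximizers are interior to $Y$ and solve $\kappa'(y)=\xi$.

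Every maximizer is a subgradient of the convex function $g$, so the maximizer is unique for all but countably many $\xi$. By Sard's theorem, almost every $\xi$ is a regular value of $\kappa'$. Choose $\tilde\xi>0$ near the slope of the chord with both properties. Its maximizer $\tilde y$ has $\kappa''(\tilde y)>0$.

For $\xi$ near $\tilde\xi$, compactness forces all maximizers to be near $\tilde y$. Hence the only maximizer is $y(\xi)$, where $y(\cdot)$ is the local inverse of $\kappa'$. Near $\tilde\xi$ we thus have $g'(\xi)=y(\xi)$ and $g''(\xi)=1/\kappa''(y(\xi))>0$, and $g$ is of class $C^3$.

Choose a rational $\lambda^*$ with $y^*=u_k(\lambda^*)$ close to $\tilde y$. Put $\xi^*=\kappa'(y^*)$, and let $\Xi\subset(0,\infty)$ be a small interval around it. Let $M\ge\max\Xi$ be an integer and define

$$\psi_W(y)=\max\{\xi y-w:(\xi,w)\in W\}. \tag{12}$$

Exchanging the maxima over $y$ and over $W$ gives (11).

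*Case (b).* Choose a rational $\lambda^*\in(0,1)$ such that $\kappa''>0$ at $\xi^*=u_k(\lambda^*)$. Let $g=\kappa$, let $\Xi\subset Y$ be a small interval around $\xi^*$, and let $M\ge\max_Y\kappa'$ be an integer. Define

$$\psi_W(y)=\min\{w+M[y-\xi]^+:(\xi,w)\in W\}. \tag{13}$$

As $0<\kappa'\le M$, the function $M[y-\xi]^+-\kappa(y)$ is minimal on $Y$ at $y=\xi$. This gives (11).

In both cases $\psi_W$ is convex and piecewise linear, with slopes in $[0,M]$. Dividing the costs by the constant $M+1$ therefore normalizes the program. Also, $\xi^*$, $g(\xi^*)$, $g'(\xi^*)$ and $g''(\xi^*)$ are rational functions of $u_k,u_l$ and their first two derivatives at $\lambda^*$. Under (E) they can be computed to $b$ digits in time polynomial in $b$.

*Step 3. The number of solves.* We hide a perturbation where the method has not looked, as is standard in information-based complexity [11].

Divide $\Xi$ into $n$ parts of length $\Delta$ by points $\xi_0<\dots<\xi_n$. Let $W_0$ be the convex hull of the points $(\xi_i,g(\xi_i))$. For $0<j<n$, let $W_j$ be their convex hull after the $j$-th point has been lowered by $\beta\Delta^2/2$. Then

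$$\gamma(W_0)=0,\qquad\gamma(W_j)\le-\beta\Delta^2/2. \tag{14}$$

From $g''\ge2\beta$ we get

$$g'(\xi_{i-1})+\beta\Delta\le\frac{g(\xi_i)-g(\xi_{i-1})}{\Delta}\le g'(\xi_i)-\beta\Delta.$$

Lowering a point changes two of these difference quotients by $\beta\Delta/2$. So in each polygon all $n+1$ points are vertices of the lower boundary, whose $i$-th edge has its slope in $(g'(\xi_{i-1}),g'(\xi_i))$.

In (12), the $j$-th vertex can thus be optimal only for $y\in Y_j:=[g'(\xi_{j-1}),g'(\xi_{j+1})]$. In (13), all edge slopes lie in $(0,M)$, so $\psi_W$ is the lower boundary of the polygon, continued with slope $0$ to the left and slope $M$ to the right. Here we put $Y_j:=[\xi_{j-1},\xi_{j+1}]$. In both cases $\psi_{W_j}=\psi_{W_0}$ outside the closed interval $Y_j$, and each real number belongs to at most three of these intervals.

Suppose a method makes fewer than $(n-1)/3$ solves on the program of $W_0$. Then some $Y_j$ contains the $k$-th coordinate of none of its queries. The method receives the same values and multipliers for $W_j$ and returns the same answer. By (11) and (14), one of the two answers has error at least $\beta\Delta^2/(4(M+1))$ after normalization. This exceeds $\delta$ when $n$ is a sufficiently small multiple of $\delta^{-1/2}$.

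*Step 4. NP-hardness.* Take a Boolean formula in conjunctive normal form with $n$ variables, no variable being repeated within a clause. Adding unused variables, we may assume that $n$ is large.

We use the folding idea of [1, 17] to describe $2^n$ points of a parabola, and we label these points by truth assignments. The variables are $v_0,\dots,v_n$ and $e_1,\dots,e_n$. With $a_i:=v_i+2^{n-i}$, impose

$$v_n=0,\qquad|e_i|\le1,\qquad|v_{i-1}-e_i|\le a_i-1,\qquad i=1,\dots,n. \tag{15}$$

Define the affine functions

$$t=2^{-n}v_0,\qquad s=4^{-n}\sum_{i=1}^n\big(2^{n-i+1}v_i+4^{n-i}\big)=4^{-n}\sum_{i=1}^n(a_i^2-v_i^2).$$

By (15), $a_i\ge1$ and $a_i-|v_{i-1}|\ge1-|e_i|\ge0$. Backward induction gives $|v_i|\le2^{n-i}-1$, whence $|t|\le1$ and $|s|\le1$. Since $v_n=0$,

$$s-t^2=4^{-n}\sum_{i=1}^n(a_i^2-v_{i-1}^2)\ge4^{-n}\sum_{i=1}^n(1-|e_i|). \tag{16}$$

Conversely, let $e\in\{-1,1\}^n$ and put $v_n=0$, $v_{i-1}=e_ia_i$ for $i=n,\dots,1$. The same induction gives $|v_i|\le2^{n-i}-1$ and $a_i\ge1$. So (15) holds, and $s=t^2$.

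Give the $i$-th Boolean variable the value $(1+e_i)/2$ and its negation the value $(1-e_i)/2$. For each clause, add to (15) the inequality that the values of its literals sum to at least $1$. Call the resulting polytope $\Pi$. If $\Pi$ is empty, which can be tested in polynomial time, the formula is unsatisfiable. Assume therefore that $\Pi\ne\emptyset$.

A satisfying assignment gives a point of $\Pi$ with $s=t^2$. If there is no such assignment, take any point of $\Pi$ and round each $e_i$ to a nearest sign. Some clause is false under the rounded assignment, and each of its literals had the value $(1-|e_i|)/2$ before rounding. Hence $\sum_i(1-|e_i|)\ge2$, and by (16)

$$s-t^2\ge2\cdot4^{-n}\quad\text{on all of }\Pi. \tag{17}$$

We now fit this parabola to $g$. Put $r=8^{-n}$, $g_0=g(\xi^*)$, $g_1=g'(\xi^*)$ and $g_2=g''(\xi^*)/2>0$. Let hats denote rational approximations with error at most $r^3$ and $O(n)$ digits. Let $W$ be the image of $\Pi$ under the affine map

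$$\xi=\hat\xi^*+rt,\qquad w=\hat g_0+\hat g_1rt+\hat g_2r^2(s-4^{-n}).$$

For large $n$ we have $W\subset\Xi\times\mathbb R$. Taylor's formula gives, uniformly on $\Pi$,

$$w-g(\xi)=g_2r^2\,(s-t^2-4^{-n})+O(r^3),$$

with a constant independent of the formula. Here $r^24^{-n}=2^{-8n}$ and $r^3=2^{-9n}$. Using (17), for all large $n$ we obtain

$$\gamma(W)\le-2^{-9n}\ \text{ if the formula is satisfiable},\qquad\gamma(W)\ge2^{-9n}\ \text{ otherwise}. \tag{18}$$

The polygon $W$ is the projection of a rational linear system of polynomial size. Thus (13) is a linear minimization problem of polynomial size in which $y$ enters the constraints linearly. By LP duality, so is (12). Replace $y$ by a variable $x_k$, add $x_l$ to the objective, and impose the probabilistic constraints $x_j\ge u_j$, $j=1,\dots,m$. Because $\psi_W$ is nondecreasing, this program has $V(u)=\psi_W(u_k)+u_l$.

By (11) and (18), after normalization an estimate of $\overline\varphi$ in case (a), or of $\underline\varphi$ in case (b), within $\delta=2^{-9n-1}/(M+1)$ decides satisfiability.

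In case (a) we may further replace $V$ by $\max\{V,0\}$, at the price of one more variable. Then $\varphi\equiv0$ for unsatisfiable formulas, and $\overline\varphi\ge2\delta$ for satisfiable ones. As $n\to\infty$, the polygon $W$ shrinks to $(\xi^*,g(\xi^*))$, uniformly in the formula. At either endpoint $y$ of $Y$ we therefore have

$$\psi_W(y)-\kappa(y)\to\xi^*y-\kappa(y)-g(\xi^*)<0,$$

because the only maximizer for $\xi^*$ is interior. So $\varphi(0)=\varphi(1)=0$ for large $n$. Parts (a) and (b) follow.

*Step 5. Part (c).* By the Weierstrass theorem it suffices to approximate $f(u_k(\lambda))$ for a polynomial $f$. On $u_k(J)$ we have $\kappa'>0$ and $\kappa''>0$, so $R\kappa+f$ is increasing and convex there for large $R$. Let $\psi$ be the maximum of its tangents at the points of a fine grid, and take $V(u)=\psi(u_k)+Ru_l$. Then $\varphi(\lambda)=(\psi-R\kappa)(u_k(\lambda))$ converges to $f(u_k(\lambda))$ uniformly on $J$ as the grid is refined. ∎

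The hard alternative is common. Indeed, (U) and (L) both fail as soon as (6) holds for one rising and one falling quantile, since then

$$\rho_k(\tfrac12)>\tfrac12>\rho_l(\tfrac12). \tag{19}$$

Suppose that the marginals have tails lighter than Cauchy, and that passing from $P$ to $Q$ strictly raises all sufficiently high quantiles of one marginal and strictly lowers those of another. By Theorem 1, (19) then holds at some arbitrarily small levels $\varepsilon_k,\varepsilon_l$. For normal marginals we can be more precise.

EXAMPLE 3. *Changes of variances and of means.*

Let the marginals be normal with the same means under $P$ and $Q$, and let all $\varepsilon_k\le\varepsilon^*$. This is the setting for which convexity was asserted in [3]. If no variance rises, or no variance falls, then (U) and (L) hold, and (8) and (9) are valid replacements for the convexity bounds. In every other case Example 2(ii) gives (19), and Theorem 3 applies.

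One random variable is already enough. Let $\omega_1$ be a normal inflow to a reservoir and $\omega_2=-\omega_1$, so that one constraint guards against overflow and the other against shortage. Let $Q$ shift the mean inflow by any nonzero amount. By Example 2(i), Theorem 3 applies for all $\varepsilon_1,\varepsilon_2<1/2$.

EXAMPLE 4. *Arbitrary shapes and penalty substitutes.*

Let $m=2$ and $\varepsilon_1=\varepsilon_2=0.01$. Take centered normal marginals with standard deviations $(1,\,1.2)$ under $P$ and $(1.2,\,1)$ under $Q$. Since $\zeta^2(2/1.44-1)>2.1$, condition (7) gives $u_1''<0$. As $u_2(\lambda)=u_1(1-\lambda)$, also $u_2''<0$. Hence $\rho_1''<0<\rho_2''$, and Theorem 3(c) holds with $J=[0,1]$. For these fixed data, the optimal value functions are dense in $C[0,1]$.

This also limits the approximate bounds of [3, Section 4]. An expected-penalty substitute with a fixed feasible set, and with a penalty independent of $\lambda$, has a concave optimal value. Every concave function is at uniform distance at least $1/2$ from $|2\lambda-1|$. So there are programs for which every such substitute misses $\varphi$ by almost half of its range. A constant function achieves the same accuracy.

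## 5 Conclusions

For different upper tails lighter than Cauchy, contaminated quantiles cannot be convex at all small risk levels. The availability of global contamination bounds is decided instead by the relative speed of the rising and the falling quantiles. For smooth marginals, conditions (U) and (L) mark the exact boundary, and they involve only $P$, $Q$ and the risk levels. When they hold, the bounds (8) and (9) apply. When they fail, the subdivision method of Theorem 2(c) uses the optimal order of solves.

The NP-hardness proof uses exponentially small accuracy for normalized programs. Unless P = NP, polynomially small accuracy cannot be hard, since $\varphi$ is Lipschitz and can be evaluated on a grid. The proof also needs polyhedra $\mathcal X$ of growing dimension. Our dichotomy does not cover discrete marginals or joint probabilistic constraints.
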